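# Stabilizing Control-Affine Switched Systems from a Sampled Mode: Sharp Threshold and Exact Input Cost under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control-affine switched systems whose state and mode are sampled and whose input passes through a zero-order hold. Let $\rho$ be the ratio of the dwell time to the sampling period. For practical stabilization on a given ball, with bounded input and a sufficiently short period, the value of the sampled mode jumps at $\rho=1$. If the plant can be stabilized under arbitrary switching when the mode is known exactly, then for every $\rho>1$ a finite-state controller with a finite-level static quantizer achieves the same transient bound. The converse also holds. For $\rho\le1$, stabilization at arbitrarily short periods is possible only if it is possible without mode information. For $\rho>1$ our controller enlarges the input bound by an explicit factor $\Gamma(\rho)$, and no smaller factor works for all plants. We also treat linear plants of order $n$ at a prescribed nonpathological period, assuming a common quadratic Lyapunov function for the single-mode sampled loops. There the ratio $n+1$ suffices with a fine enough quantizer, and no smaller ratio suffices for all such plants.

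## 1. Introduction

A controller that is connected to its plant through a network receives finitely many bits at isolated instants. If the plant switches among several modes, the active mode is part of the data to be sent. A switch between two sampling times then leaves the controller acting on the wrong model until the next sample arrives.

Liberzon [2] stabilized switched linear systems in this setting with dynamic quantizers and slow switching, and Yang and Liberzon [3] added disturbances. Wakaiki and Yamamoto [1] treated finite-level static quantizers. They bounded the *total mismatch time* between the plant and the controller, and deduced an ultimate bound when the dwell time $T_d$ and the sampling period $T_s$ satisfy $T_d/T_s\ge 1+D_P/C_P$. Here $C_P$ and $D_P$ are the decay and growth rates of a common Lyapunov function. Their planar example needs $T_d=76T_s$. Berger and Jungers [4] allowed any positive average dwell time by sampling fast enough relative to it. Related conditions for delayed mode detection appear in [5], [6].

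In [1]–[4] the required number of samples per switch depends on the plant. In the other direction, [1, Corollary 4.4] observes that the mismatch can be almost permanent when $T_d=T_s$. This leaves a basic question: how many samples of the mode per dwell time does stabilization really need?

We answer it for nonlinear control-affine plants, for practical stabilization with bounded input and sufficiently small $T_s$. Put $\rho=T_d/T_s$.

- For **every $\rho>1$**, the sampled mode is as good as the exact mode under arbitrary switching, provided that the input bound is multiplied by a factor $\Gamma(\rho)$.
- For **every $\rho\le1$**, the sampled mode is no better than no mode information.
- The smallest factor valid for all plants is given by formula (4) below. It equals $(\rho+1)/(\rho-1)$ at integers, and it is asymptotic to $\sqrt{8(\rho-1)/\pi}\,2^{1/(\rho-1)}$ as $\rho\downarrow1$.

No Lyapunov function or controllability of the modes is assumed. How small $T_s$ must be does depend on the plant. We therefore also consider linear plants at a prescribed nonpathological period, under the unquantized form of the Lyapunov assumption of [1]. In that case the sharp ratio for plants of order $n$ is $n+1$.

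The main idea is that a wrong input acts through the input matrix of the *true* mode. Its harm can be repaid by a stronger correct input in the same mode. When $\rho<2$, the repayment may itself be interrupted by a switch. Each interruption, however, advances the phase of the switches relative to the sampler, so a finite sequence of gains suffices.

To pass to nonlinear plants we use control with a guide and extremal shift, due to Krasovskii and Subbotin [7]. Kryazhimskii [8] and Serkov [9] used guides to match controllers that observe the disturbance, when the disturbance lies in an $L_p$-compact set. There the set is fixed before the time step tends to zero. Here the signals switch on the scale of the step, and this is what produces the threshold and the factor $\Gamma$.

Section 2 describes the plant and the controllers. Section 3 constructs the gains and proves the main theorem. Section 4 shows that $\Gamma$ is optimal and that an average dwell time cannot replace the dwell time. Section 5 treats linear plants, Section 6 revisits the example of [1], and Section 7 concludes.

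**Notation.** The Euclidean norm and its induced norm are written $\|\cdot\|$, and $\mathcal B(R)$ is the closed ball of radius $R$ about the origin. We put $\operatorname{sgn}v=v/\|v\|$ and $\operatorname{sgn}0=0$. The last sampling time not exceeding $t$ is $[t]^-$. A function $\beta(s,t)$ is of class $\mathcal{KL}$ if it is continuous, increasing in $s$ with $\beta(0,t)=0$, and decreasing to zero in $t$.

## 2. Sampled-Data Switched Systems with Quantization

### 2.1 Switched systems

The plant is
$$
\dot x=F_\sigma(x,u):=f_\sigma(x)+g_\sigma(x)u,\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{1}
$$

**Assumption 2.1.** The set $\mathcal P$ of modes is finite, and $f_p$ and $g_p$ are locally Lipschitz for each $p\in\mathcal P$.

A switching signal $\sigma:[0,\infty)\to\mathcal P$ is right-continuous and has finitely many switches in each bounded interval. Let $\Sigma(T_d)$ be the set of signals whose consecutive switches are at least $T_d$ apart. The first switch is unrestricted, and $\Sigma(0)$ is the set of all signals.

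### 2.2 Quantized sampled-data controllers

All controllers are deterministic. A controller has *bound* $M$ if $\|u(t)\|\le M$ always.

**Definition 2.2.**

1. A *causal controller* maps $(x(0),\sigma)$ to a measurable input whose restriction to $[0,t)$ depends only on $x(0)$ and $\sigma|_{[0,t)}$, for every $t$.
2. A *sampled-data controller* holds a value $u_k$ on $[kT_s,(k+1)T_s)$. This value may be any function of the exact samples $(x(lT_s),\sigma(lT_s))$, $l\le k$.
3. A *digital controller* is a sampled-data controller that is a finite-state machine reading only $(Q(x(kT_s)),\sigma(kT_s))$. The *quantizer* $Q$ is a fixed map from $\mathbb R^n$ to a finite set. The controller is *blind* if it ignores the mode.

Causal controllers include feedback laws that use the exact current state and mode.

Fix $R>0$ and $\beta\in\mathcal{KL}$. A controller *achieves accuracy $r$ over* a set of signals if, for each signal in the set and each $x(0)\in\mathcal B(R)$, the solution exists and satisfies
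$$
\|x(t)\|\le\beta(\|x(0)\|,t)+r\qquad(t\ge0). \tag{2}
$$
We compare four properties of the plant. Each is required for every $r>0$, and each refers to controllers with bound $M$.

- $(\mathrm C_M)$: A causal controller achieves accuracy $r$ over $\Sigma(0)$.
- $(\mathrm S_{\rho,M})$: There are arbitrarily small $T_s$ for which a sampled-data controller achieves accuracy $r$ over $\Sigma(\rho T_s)$.
- $(\mathrm D_{\rho,M})$: There are $Q$ and $T^*>0$ such that, for every $T_s\le T^*$, a digital controller with quantizer $Q$ achieves accuracy $r$ over $\Sigma(\rho T_s)$.
- $(\mathrm B_M)$: There are $Q$ and $T^*>0$ such that, for every $T_s\le T^*$, a blind digital controller with quantizer $Q$ achieves accuracy $r$ over $\Sigma(0)$.

Clearly $(\mathrm B_M)\Rightarrow(\mathrm D_{\rho,M})\Rightarrow(\mathrm S_{\rho,M})$. A linear plant whose closed-loop matrices $A_p+B_pK_p$ have a common quadratic Lyapunov function satisfies $(\mathrm C_M)$ for some $M$ and an exponential $\beta$.

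## 3. Stabilization with Sampled Mode Information

### 3.1 Upper bound on the weighted mismatch time

For $\rho>1$, write $\rho=N+\varphi$ with an integer $N\ge1$ and $\varphi\in(0,1]$. Put $J=\lfloor1/\varphi\rfloor$ and
$$
c_1=1,\qquad c_{j+1}=\frac{j\varphi}{1-j\varphi}\,c_j\quad(1\le j<J),\qquad S_j=c_1+\dots+c_j. \tag{3}
$$
Define
$$
\Gamma(\rho):=\max_{1\le j\le J}\ \frac{1+\rho S_j}{(N-1)S_j+j\varphi c_j}. \tag{4}
$$
The term $j=1$ is $(\rho+1)/(\rho-1)$, and it is the only term when $\varphi>1/2$. Some values follow; the behavior as $\rho\downarrow1$ is derived in Appendix A.

| $\rho$ | $5/4$ | $4/3$ | $3/2$ | $2$ | $3$ |
|---|---|---|---|---|---|
| $\Gamma(\rho)$ | $16$ | $9$ | $5$ | $3$ | $2$ |

Let $\chi(t)=1$ if $\sigma(t)=\sigma([t]^-)$, and $\chi(t)=-1$ otherwise. Given gains $a_k$, let $a(t)=a_k$ on $[kT_s,(k+1)T_s)$. When $a\equiv1$, the integral of $1-\chi a$ is twice the total mismatch time of [1], and it can grow linearly in time. Suitable gains keep it bounded above, separately for each visit to a mode.

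**Lemma 3.1.** *Let $\rho>1$ and $\Gamma=\Gamma(\rho)$. There is a finite-state machine that reads only whether the sampled mode has changed and produces gains $a_k\in[1,\Gamma]$ with the following property. For every $\sigma\in\Sigma(\rho T_s)$, there is a Lipschitz function $E$ such that*
$$
0\le E\le(\Gamma+1)T_s,\qquad E=0\text{ at every switch},\qquad 1-\chi a\le\dot E\ \text{ a.e.} \tag{5}
$$

*Proof.* Take $T_s=1$ and put $d=\rho-(N-1)\Gamma$. Define $b_0=1$ and, for $1\le j\le J$,
$$
\tilde b_j=\frac{d+(1-(j-1)\varphi)\,b_{j-1}}{j\varphi},\qquad b_j=\max\{1,\tilde b_j\}. \tag{6}
$$
We first check that $b_j\le\Gamma$. If $b_i=\tilde b_i$ for $1\le i<j$, then (3) and induction give $j\varphi c_j\tilde b_j=1+dS_j$, so $\tilde b_j\le\Gamma$ by (4). If $\tilde b_j<1$ for some $j<J$, then $d+1-(j-1)\varphi<j\varphi$ and $b_j=1$. Hence $\tilde b_{j+1}<1$, and all later $b_i$ equal $1$.

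Call $(k,k+1]$ period $k$. Since $\rho>1$, it contains at most one switch, and it contains one exactly when $\sigma(k+1)\ne\sigma(k)$. Each period is either marked *safe* or has an integer label $j\ge0$ with $j\varphi<1$. We set $a_k=\Gamma$ in a safe period and $a_k=b_j$ in a period with label $j$.

Initially all labels are $0$. When a switch in a period $k$ with label $j$ is detected at time $k+1$, the machine marks the future periods as follows:

- Periods $k+1,\dots,k+N-1$ are safe.
- Period $k+N$ has label $j+1$ if $(j+1)\varphi<1$, and is safe otherwise.
- All later periods have label $0$.

If this switch occurs at a time $s>k+j\varphi$, the next one occurs after $k+N+(j+1)\varphi$. By induction, safe periods contain no switch, and a switch in a period $k$ with label $j$ occurs after $k+j\varphi$.

Fix such a switch $s$, and consider $I(t)=\int_s^t(1-\chi a)$ up to the next switch. On $[s,k+1]$ this function increases by at most $(1-j\varphi)(1+b_j)\le\Gamma+1$. Afterwards it is nonincreasing. We claim that it returns to zero no later than the next switch.

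If $(j+1)\varphi<1$, then by (6) its decrease up to time $k+N+(j+1)\varphi$ is
$$
(N-1)(\Gamma-1)+(j+1)\varphi\,(b_{j+1}-1)\ \ge\ (1-j\varphi)(1+b_j).
$$
If $(j+1)\varphi\ge1$, its decrease over the $N$ safe periods is $N(\Gamma-1)\ge2N/(\rho-1)\ge2$. This suffices for $j=0$. For $j\ge1$ we have $1-j\varphi\le\min\{\varphi,1-\varphi\}\le1/2$, so the increase is at most $1+(\Gamma-1)/2\le N(\Gamma-1)$. The claim follows.

Let $E=\max\{I,0\}$ between each switch and the next, and $E=0$ before the first switch. Then (5) holds. ∎

**Remark 3.2.** (1) For $\rho>2$, the constant gain $a=\rho/(\rho-2)$ gives (5) with $a$ in place of $\Gamma$. Indeed, the increase is at most $a+1=(\rho-1)(a-1)$.

(2) Periodic sampling is not essential. Let the sampling times $0=t_0<t_1<\cdots\to\infty$ be unknown in advance, with gaps at most $T_s=1$. Put $D_0=0$. Put $D_{k+1}=D_k+\rho$ if the sampled mode changes at $t_{k+1}$, and $D_{k+1}=\max\{D_k,t_{k+1}\}$ otherwise. Then no switch lies in $(t_k,D_k)$, and $s_k:=D_k-t_k\in[0,\rho]$.

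Use $a_k=e^{Ks_k}$, where $\int_0^{\rho-1}(e^{Ks}-1)\,ds\ge2$. A switch in $(t_k,t_{k+1}]$ increases $I$ by at most $2e^{Ks_k}$. Since $s_{k+1}\ge s_k+\rho-1$, the decrease before $D_{k+1}$ is at least $\int_{s_k}^{s_k+\rho-1}(e^{Ks}-1)\,ds\ge2e^{Ks_k}$. Thus (5) holds with $e^{K\rho}$ in place of $\Gamma$.

### 3.2 Stabilization on either side of the threshold

The following theorem is our main result.

**Theorem 3.3.** *Let Assumption 2.1 hold, and fix $\beta$, $R$ and $M$.*

*(a) If $(\mathrm C_M)$ holds, then $(\mathrm D_{\rho,\Gamma(\rho)M})$ holds for every $\rho>1$.*

*(b) If $(\mathrm S_{\rho,M})$ holds for some $\rho>0$, then $(\mathrm C_M)$ holds.*

*(c) If $(\mathrm S_{\rho,M})$ holds for some $\rho\in(0,1]$, then $(\mathrm B_M)$ holds.*

**Remark 3.4.** (1) If the value of the input bound is disregarded, then (S), (D) and (C) are equivalent for $\rho>1$. For $\rho\le1$, the properties (S), (D) and (B) are equivalent, with the same bound. The function $\beta$ is the same throughout. Proposition 4.2 gives a plant that satisfies (C) but not (B).

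(2) With the gains of Remark 3.2 (2), the proof of (a) also covers irregular sampling with gaps at most $T_s$. The factor is then $e^{K\rho}$, and the controller needs a clock.

In each part, the new controller simulates a trajectory $y$ of the given controller, called the *guide*. It chooses the switching signal $\tau$ of the guide so that $x$ and $y$ stay close.

Put $Y=R+\beta(R,0)+1$ and $\Omega=\mathcal B(Y+1)$. Let $\Gamma=\Gamma(\rho)$ in part (a), and $\Gamma=1$ in parts (b) and (c). For $x\in\Omega$ and $\|u\|\le\Gamma M$, let $\bar F$ bound $\|F_p(x,u)\|$, and let $\ell$ be a Lipschitz constant of $F_p$ in $x$. Put $C_0=1+(\Gamma+3)\bar F$. For a step $h>0$, write $t_i=ih$, $y_i=y(t_i)$ and $d_i=x(t_i)-y_i$.

The next lemma is a version of the extremal shift estimate of [7].

**Lemma 3.5.** *For $T>0$ and $\varepsilon\in(0,1)$, there is $h_0\in(0,1)$ such that the following holds for $h\le h_0$. Let $x$ solve (1) with $(\sigma,u)$, and let $y$ solve (1) with $(\tau,v)$. Assume that $\|u\|,\|v\|\le\Gamma M$, $\|y\|\le Y$ and $\|d_0\|\le h$. Suppose that, whenever $t_i<T$ and $x$ stays in $\Omega$ on $[0,t_{i+1}]$, some vector $\xi_i$ satisfies $\|\xi_i-d_i\|\le C_0h$ and*
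$$
\int_{t_i}^{t_{i+1}}\xi_i^\top\big[F_{\sigma(t)}(y_i,u(t))-F_{\tau(t)}(y_i,v(t))\big]\,dt\le C_0h^2\|\xi_i\|. \tag{7}
$$
*Then $x$ exists on $[0,T]$, and $\|x-y\|\le\varepsilon$ there.*

*Proof.* Take $h_0$ with $h_0\le\varepsilon/2$ and $2\bar Fh_0\le\varepsilon/2$. Suppose that $\|d_l\|\le\varepsilon/2$ for all $l\le i$. Then $\|x-y\|\le\varepsilon$ on $[0,t_{i+1}]$, and $x$ stays in $\Omega$ there.

Let $I_i$ be the integral of the bracket in (7). We have
$$
\|I_i\|\le2\bar Fh,\qquad\|d_{i+1}-d_i\|\le2\bar Fh,\qquad\|d_{i+1}-d_i-I_i\|\le\ell h(\|d_i\|+2\bar Fh).
$$
By (7), $d_i^\top I_i\le C_0(1+C_0+2\bar F)h^2$. Therefore
$$
\|d_{i+1}\|^2\le(1+2\ell h)\|d_i\|^2+Ch^2,
$$
where $C$ depends only on $\bar F$, $\ell$ and $C_0$. If $t_{i+1}<T$, iteration gives $\|d_{i+1}\|^2\le e^{2\ell T}(h^2+CTh)$. For small $h_0$ this is at most $\varepsilon^2/4$, which closes the induction. ∎

*Proof of Theorem 3.3.* Fix $r>0$. Choose $\varepsilon\in(0,1)$ and $T>0$ such that
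$$
3\varepsilon\le R,\qquad\beta(3\varepsilon,0)+2\varepsilon\le r,\qquad\beta(R,T)\le\varepsilon.
$$
Take $h_0$ from Lemma 3.5 for the horizon $T+1$. In each part, the guide is a trajectory of a controller that achieves accuracy $\varepsilon$, and $\|y(0)\|\le\|x(0)\|$. In particular $\|y\|\le Y$. Once the hypotheses of the lemma are verified, we obtain
$$
\|x(t)\|\le\beta(\|x(0)\|,t)+2\varepsilon\qquad(0\le t\le T+1). \tag{8}
$$

This is enough. Restart the whole construction periodically, with a period in $[T,T+1]$ that is a multiple of $T_s$ in parts (a) and (c). The sets $\Sigma(T_d)$ are invariant under time shifts, so (8) applies after each restart. By induction $\|x\|\le3\varepsilon$ at every restart, and (2) follows.

In parts (a) and (c) we take $T^*=h^2$. On $\Omega$, the quantizer $Q$ rounds each coordinate toward zero to a multiple of $h/\sqrt n$; outside $\Omega$ it is zero. Thus $\|Q(x)\|\le\|x\|$, and $\|Q(x)-x\|\le h$ on $\Omega$. Let $t_i'$ be the first sampling time not before $t_i$, and put
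$$
y(0)=Q(x(0)),\qquad\xi_i=Q(x(t_i'))-y_i.
$$
Then $\|\xi_i-d_i\|\le h+\bar FT_s\le C_0h$. Between restarts the controller reads a bounded number of symbols from a finite alphabet, so it is a finite-state machine. It remains to verify (7).

**(a)** Take $h=h_0$, and let the guide use the causal controller from $(\mathrm C_M)$. At time $t_i'$ compute
$$
w_p=M\|g_p(y_i)^\top\xi_i\|,\qquad H_p=\xi_i^\top f_p(y_i)-w_p\qquad(p\in\mathcal P).
$$
Note that $w_p\le\bar F\|\xi_i\|$. Choose $p_i$ maximizing $H_p$, and set $\tau=p_i$ on $[t_i,t_{i+1})$. By causality this determines $y_{i+1}$. Since $\|v\|\le M$, on this interval
$$
\xi_i^\top F_{\tau(t)}(y_i,v(t))\ge H_{p_i}. \tag{9}
$$
At every sampling time $kT_s\in[t_i,t_{i+1})$, apply
$$
u_k=-Ma_k\operatorname{sgn}\big(g_{\sigma(kT_s)}(y_i)^\top\xi_i\big),
$$
with $a_k$ from Lemma 3.1. On $[t_i',t_{i+1})$, the quantity $\xi_i^\top g_\sigma(y_i)u$ equals $-aw_\sigma$ when the modes match. It is at most $aw_\sigma$ when they do not. Hence
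$$
\xi_i^\top F_\sigma(y_i,u)\le H_\sigma+w_\sigma(1-\chi a)\le H_{p_i}+w_\sigma\dot E. \tag{10}
$$
Because $E$ vanishes at the switches, $w_\sigma E$ is continuous and has derivative $w_\sigma\dot E$ almost everywhere. The integral of $w_\sigma\dot E$ over $[t_i',t_{i+1})$ is therefore at most $(\Gamma+1)T_s\bar F\|\xi_i\|$. The interval $[t_i,t_i')$ contributes at most $2\bar FT_s\|\xi_i\|$ to (7). Now (9), (10) and $T_s\le h^2$ give (7).

**(b)** Take $h=h_0$. Let the guide use a controller from $(\mathrm S_{\rho,M})$ whose period is at most $h/\rho$. Put $y(0)=x(0)$ and $\xi_i=d_i$, and choose $\tau$ as in (a). Then $\tau\in\Sigma(h)$, so it is admissible for the guide. On $[t_i,t_{i+1})$ apply
$$
u(t)=-M\operatorname{sgn}\big(g_{\sigma(t)}(y_i)^\top\xi_i\big).
$$
This controller is causal, and $\xi_i^\top F_\sigma(y_i,u)=H_\sigma\le H_{p_i}$. By (9), the integrand in (7) is nonpositive.

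**(c)** Let the guide use a controller from $(\mathrm S_{\rho,M})$ whose period $h$ is at most $h_0$. We let the guide switch only at the times $t_i+h^2$, just after its own samples. Then $\tau\in\Sigma(h)\subset\Sigma(\rho h)$.

Choose $\tau$ arbitrarily as a constant on $[0,h^2)$. At time $t_i'$, the signal $\tau$ has been chosen on $[0,t_i+h^2)$. The value $v_i$ that the guide holds on $[t_i,t_{i+1})$ is thus already known. Choose $p_i$ maximizing $\xi_i^\top F_p(y_i,v_i)$, and set $\tau=p_i$ on $[t_i+h^2,t_{i+1}+h^2)$. Apply $u=v_i$ to the plant on $[t_i',t_{i+1}')$.

This controller is blind and has bound $M$. Whatever $\sigma$ is, the integrand in (7) is nonpositive on $[t_i+h^2,t_{i+1})$. The rest of the interval contributes at most $2\bar Fh^2\|\xi_i\|$. Hence (7) holds. ∎

## 4. Sharpness of the Input Bound and of the Dwell-Time Condition

The factor in Theorem 3.3 (a) cannot be lowered, even for scalar linear plants and controllers that read the exact state.

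**Theorem 4.1.** *Let $\rho>1$ and $0<\gamma<\Gamma(\rho)$. There is a scalar switched linear plant that satisfies $(\mathrm C_1)$, with $R=1$ and an exponential $\beta$, and has the following property. For all sufficiently small $T_s$ and every sampled-data controller with bound $\gamma$, some $\sigma\in\Sigma(\rho T_s)$ makes the trajectory from $x(0)=1$ unbounded.*

*Proof.* Let $j$ attain the maximum in (4). Choose $\eta\in(0,1)$ with $\gamma':=\gamma/(1-\eta)^2<\Gamma(\rho)$. Then
$$
\Delta:=1+\rho S_j-\gamma'\big((N-1)S_j+j\varphi c_j\big)>0.
$$
Choose $\theta\in(0,\varphi)$ and $c_0>0$ with $2\gamma'\theta S_j+c_0\gamma'(\rho+2)\le\Delta/4$. The plant has the modes
$$
(i,\pm):\qquad\dot x=c_i\big((1-\eta)x\pm u\big),\qquad i=0,1,\dots,j.
$$
The feedback $u=\mp x$ gives $\dot x=-\eta c_ix$, so $(\mathrm C_1)$ holds.

Fix a controller and put $\alpha_k=|u_k|/(1-\eta)^2\le\gamma'$. Measure time in units of $T_s$, and increments of $x$ in units of $(1-\eta)^2T_s$. While $x\ge1-\eta$, the growth rate of $x$ in mode $(i,\pm)$ is at least $c_i(1-\alpha_k)$. It is at least $c_i(1+\alpha_k)$ if $\pm u_k\ge0$.

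We build $\sigma$ in rounds. Each round starts at a sampling time, renumbered $0$, in mode $(0,+)$, with $x\ge1$ and with no switch in $(-\rho,0]$. Rounds will have bounded length, and $\dot x\ge-\gamma\max_ic_i$ for $x\ge0$. For small $T_s$, we therefore have $x\ge1-\eta$ throughout each round.

If $\alpha_0\le1-\Delta/4$, the round consists of one period without a switch. Then $x$ gains at least $c_0\Delta/4$.

Otherwise, for $i=1,\dots,j$, switch to mode $(i,\pm)$ at time $\theta+(i-1)\rho$. This time lies strictly between the samples $(i-1)N$ and $(i-1)N+1$. Choose the sign so that $\pm u_{(i-1)N}\ge0$. Return to $(0,+)$ at time $\theta+j\rho$, and end the round at the first sample that is at least $\rho$ later.

During the visit to mode $(i,\pm)$, the state gains at least
$$
c_i\Big[\rho+(1-(i-1)\varphi)\,\alpha_{(i-1)N}-(N-1)\gamma'-i\varphi\,\alpha_{iN}-2\gamma'\theta\Big].
$$
Here the last term accounts for the shift of the visit by $\theta$. By (3), $c_{i+1}(1-i\varphi)=c_i\,i\varphi$, so the terms in $\alpha_N,\dots,\alpha_{(j-1)N}$ cancel when we sum over $i$. The sum is at least $\alpha_0-1+\Delta-2\gamma'\theta S_j$. The time spent in mode $(0,+)$ costs at most $c_0\gamma'(\rho+2)$. The round thus gains at least $\Delta/2$.

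Every round increases $x$ by at least a fixed positive amount, so $x$ is unbounded. ∎

The next result shows that no plant-independent condition can be stated in terms of the total mismatch time or the average dwell time.

**Proposition 4.2.** *Fix an integer $l\ge1$. Consider the three scalar modes $\dot x=-x/(4l)$ and $\dot x=x\pm u$, which are exponentially stabilized under arbitrary switching by $u=\mp2x$. For every $T_s>0$ and every sampled-data controller with a finite bound $M$, some $\sigma\in\Sigma(T_s)$ makes the trajectory from $x(0)=1$ unbounded. This signal has two switches and mismatch time at most $2T_s$ in every $2l$ periods.*

*Proof.* Start in the stable mode and let $\theta>0$ be small. At each time $(2lk+\theta)T_s$, enter the unstable mode whose sign agrees with the held input. Return to the stable mode $T_s$ later. If $x\ge1/2$ at one entry, then the state at the next entry is at least
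$$
e^{-T_s/2}e^{T_s}(x-M\theta T_s)\ge e^{T_s/4}x,
$$
provided that $\theta$ is small enough. ∎

## 5. Switched Linear Systems

Let $F_p(x,u)=A_px+B_pu$. When a common quadratic Lyapunov function is assumed, we choose coordinates in which it is $\|x\|^2$. We use any finite-level quantizer satisfying
$$
\|Q(x)-x\|\le\delta\max\{\|x\|,r\}\qquad(\|x\|\le R), \tag{11}
$$
for example a truncated logarithmic one. We write $z_k=Q(x(kT_s))$.

### 5.1 An explicit controller

With a Lyapunov function, the guide is unnecessary. Assume that $x^\top(A_p+B_pK_p)x\le-\lambda\|x\|^2$ for all $p$, with $\lambda>0$. Let $\kappa\ge\|K_p\|$, $\Lambda\ge\|A_p\|$ and $G\ge\kappa\|B_p\|$ for all $p$. With the gains of Lemma 3.1, apply
$$
u_k=-\kappa a_k\|z_k\|\operatorname{sgn}\big(B_{\sigma(kT_s)}^\top z_k\big). \tag{12}
$$

**Theorem 5.1.** *Let $\rho>1$ and $\Gamma=\Gamma(\rho)$, and put*
$$
L=\Lambda+2\Gamma G,\qquad\eta=e^{LT_s}-1,\qquad\varepsilon=\frac{\delta+\eta}{1-\eta},\qquad\vartheta=e^{(\Gamma+1)GT_s}.
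$$
*Suppose that $\delta+2\eta\le1$ and*
$$
\lambda':=\lambda-G\big(3\Gamma\varepsilon+(\Gamma+1)LT_s\big)>0.
$$
*If $\sigma\in\Sigma(\rho T_s)$ and $\vartheta\max\{\|x(0)\|,r\}<R$, then under (12)*
$$
\|x(t)\|\le\vartheta\max\{e^{-\lambda't}\|x(0)\|,r\}\qquad(t\ge0).
$$

*Proof.* It suffices to prove the bound up to the first time at which $\|x\|=R$, since the bound then excludes such a time. Put $m_k=\max\{\|x(kT_s)\|,r\}$. Then $\|z_k\|\le2m_k$, and Gronwall's inequality gives $\|x(t)-x(kT_s)\|\le\eta m_k$ during period $k$. Whenever $\|x(t)\|\ge r$, it follows that $m_k\le\|x(t)\|/(1-\eta)$. Hence
$$
\|z_k-x(t)\|\le\varepsilon\|x(t)\|,\qquad\|\dot x(t)\|\le L\|x(t)\|.
$$

Let $w_p(x)=\kappa\|B_p^\top x\|/\|x\|\in[0,G]$. The Lyapunov inequality gives $x^\top A_px\le(-\lambda+w_p)\|x\|^2$. Replacing $\|z_k\|$ by $\|x\|$ in (12) changes $x^\top B_\sigma u$ by at most $\Gamma G\varepsilon\|x\|^2$. Moreover,
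$$
x^\top B_p\operatorname{sgn}(B_p^\top z_k)\ge\|B_p^\top x\|-2\varepsilon\|B_p\|\|x\|.
$$
Treating the matched and mismatched cases as in (10), we obtain
$$
\tfrac{d}{dt}\log\|x\|\le-\lambda+w_\sigma(1-\chi a)+3\Gamma G\varepsilon.
$$

Between switches $|\tfrac{d}{dt}w_\sigma(x)|\le GL$. By (5), the function $W=\log\|x\|-Ew_\sigma(x)$ is continuous across switches and satisfies $\dot W\le-\lambda'$ while $\|x\|\ge r$. Also $0\le\log\|x\|-W\le\log\vartheta$. If $\|x(t)\|>r$, integrate from the last earlier time at which $\|x\|\le r$, or from $0$ if there is none. This gives the bound. ∎

For $\rho>2$, the constant gain of Remark 3.2 (1) may be used, with $\rho/(\rho-2)$ in place of $\Gamma$. The law (12) is then memoryless, like the controller of [1].

### 5.2 A prescribed sampling period

Now let $T_s$ be given. The second part of the next assumption is the unquantized form of [1, Assumption 2.4].

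**Assumption 5.2.** No two eigenvalues of any $A_p$ differ by a nonzero integer multiple of $2\pi\mathrm i/T_s$. There are $\lambda>0$ and gains $K_p$ such that, for every $p$, all solutions of $\dot x=A_px+B_pK_px(0)$ satisfy $x^\top\dot x\le-\lambda\|x\|^2$ on $[0,T_s]$.

**Theorem 5.3.** *(a) Under Assumption 5.2, there are $\delta_0,C>0$ with the following property. For every quantizer satisfying (11) with $\delta\le\delta_0$, a digital controller achieves*
$$
\|x(t)\|\le C\max\{e^{-\lambda t/2}\|x(0)\|,r\}\qquad(t\ge0)
$$
*whenever $\sigma\in\Sigma((n+1)T_s)$ and $C\max\{\|x(0)\|,r\}\le R$.*

*(b) For every $n\ge1$, $T_s>0$ and $\rho<n+1$, some single-input plant of order $n$ satisfies Assumption 5.2 and has the following property. For every sampled-data controller, bounded or not, and every $x(0)\ne0$, some $\sigma\in\Sigma(\rho T_s)$ makes the trajectory unbounded.*

*Proof.* We prove (a) here and (b) in Appendix B. Let $\mathcal R_q$ be the controllable subspace of $(A_q,B_q)$, and let $\Pi_q$ be the orthogonal projection onto $\mathcal R_q^\perp$. Under the eigenvalue condition, sampling with a zero-order hold preserves controllability [10]. Applied on $\mathcal R_q$, this shows that every point of $\mathcal R_q$ is reachable from the origin in $n$ periods.

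If $\sigma=q$ on $[s,t)$, then $\Pi_qx(t)=\Pi_qe^{A_q(t-s)}x(s)$ for every input. Comparison with the single-mode sampled loop started at $s$ gives
$$
\|\Pi_qx(t)\|\le e^{-\lambda(t-s)}\|x(s)\|. \tag{13}
$$

The controller normally applies $u_k=K_{\sigma(kT_s)}z_k$. When it detects a new mode $q$ at sample $k$, it instead applies $n$ inputs, linear in $z_k$, that would steer $z_k$ to $\Pi_qe^{A_qnT_s}z_k$. The dwell time excludes a switch during these $n$ periods. At their end, the component of $x$ in $\mathcal R_q$ is at most a constant times $\|x(kT_s)-z_k\|$.

Divide time into stages. A stage is either a normal period without a switch, or a period with a switch together with the next $n$ periods. Consider a stage $[t,t+\Delta]$, and put $m=\max\{\|x(t)\|,r\}$. Use Assumption 5.2 up to the switch, if there is one, and (13) after it. For $\delta\le1$ there is a constant $C_1$ such that, provided $C_1m\le R$, we have $\|x\|\le C_1m$ during the stage and
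$$
\|x(t+\Delta)\|\le e^{-\lambda\Delta}\|x(t)\|+C_1\delta m.
$$
Choose $\delta_0\le1$ so that $e^{-\lambda\Delta}+C_1\delta_0\le e^{-\lambda\Delta/2}$ for both possible values of $\Delta$. Induction over the stages proves (a), with $C=C_1e^{\lambda(n+1)T_s/2}$. ∎

## 6. Numerical Example

Take the plant, gains and Lyapunov matrix of [1, Section 5]:
$$
A_1=\tfrac16\begin{bmatrix}1&-2\\-3&2\end{bmatrix},\quad B_1=\tfrac16\begin{bmatrix}-4\\3\end{bmatrix},\quad A_2=\begin{bmatrix}1&-5\\1&2\end{bmatrix},\quad B_2=\begin{bmatrix}1\\-1\end{bmatrix},
$$
$$
K_1=\begin{bmatrix}1.38&-1.86\end{bmatrix},\quad K_2=\begin{bmatrix}-2.80&3.77\end{bmatrix},\quad P=\begin{bmatrix}2.9171&0.3489\\0.3489&3.6256\end{bmatrix}.
$$
In the coordinates $P^{1/2}x$ we may take $\lambda=0.15$, $\kappa=2.72$, $\Lambda=6.32$ and $G=6.58$. Theorem 5.1 gives $\lambda'>0.05$ and $\vartheta<1.001$ in both of the following cases.

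| Dwell time | $\Gamma$ | $T_s$ | $\delta$ |
|---|---|---|---|
| $2T_s$ | $3$ | $10^{-5}$ | $10^{-3}$ |
| $1.5T_s$ | $5$ | $5\times10^{-6}$ | $5\times10^{-4}$ |

These certificates need much faster sampling and finer quantization than [1], which obtains the dwell time $76T_s$ at $T_s=0.025$. The comparison therefore concerns the ratio only.

Fast sampling alone does not explain the improvement. Use the original gains $K_p$ without quantization, and switch just after every third sample. The matched closed-loop matrices have traces $-1.35$ and $-3.57$, and the mismatched ones have traces about $4.25$ and $6.24$. The time-averaged matrix then has trace about $0.11>0$. For all small $T_s$, the map over one switching cycle has determinant greater than one. Thus the original law is unstable at dwell time $3T_s$, whereas (12) is practically stabilizing at $1.5T_s$.

## 7. Concluding Remarks

For control-affine plants under fast sampling with bounded input, any rate above one sample per dwell time recovers the practical stabilization that is possible with the exact mode under arbitrary switching. At or below that rate, the sampled mode does not help. We have found the exact worst-case cost in input amplitude, and the sharp ratio $n+1$ for linear plants under Assumption 5.2.

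We have not determined the least input bound for an individual plant, nor the longest period at which a given ratio is enough. The controllers of Theorem 3.3 may also have very many states. These questions and output feedback are left for future work.

## Appendix

### A. Growth of $\Gamma(\rho)$ as $\rho\downarrow1$

Let $N=1$ and $\nu=1/\varphi$. By (3),
$$
\frac1{c_j}=\binom{\nu-1}{j-1},\qquad\frac1{j\varphi c_j}=\binom\nu j,\qquad\text{so}\qquad\Gamma(\rho)=\max_{1\le j\le J}\,(1+\rho S_j)\binom\nu j.
$$
Since $\binom{\nu-1}{j-1}\ge\binom{J-1}{j-1}$, we have $S_j=1+O(1/J)$ uniformly for $j<J$. The term $j=J$ is $O(J)$. Stirling's formula gives $\max_j\binom\nu j\sim2^\nu\sqrt{2/(\pi\nu)}$. Hence $\Gamma(\rho)\sim2^\nu\sqrt{8/(\pi\nu)}$.

### B. Proof of Theorem 5.3 (b)

We may assume that $T_s=1$ and $n<\rho<n+1$. Fix $\theta\in(0,1/2)$ with $t_*:=\theta+\rho<n+1$. For a large $\omega$, write $x=(x_1,\zeta)$ and consider the mode
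$$
\dot x_1=\omega(x_1+u),\qquad\dot\zeta_i=-i\zeta_i+e^{-\omega/2}u\quad(1\le i\le n-1). \tag{14}
$$
The plant consists of all copies of (14) obtained by permuting the coordinates and by replacing $u$ with $\pm u$. It also has a resting mode $\dot x=-\eta x$, where $\eta>0$ and $e^{-\eta(n+2)}\ge3/4$.

All eigenvalues are real. In (14), the held input $u=-(1+e^{-\omega}/2)x_1(0)$ gives
$$
x_1(t)=x_1(0)\Big(1+\tfrac12e^{-\omega}-\tfrac12e^{\omega(t-1)}\Big).
$$
The factor in parentheses lies in $[1/2,1]$ on $[0,1]$. Therefore
$$
x_1\dot x_1\le-\tfrac\omega4e^{-\omega}x_1(0)^2,\qquad\zeta^\top\dot\zeta\le-\tfrac12\|\zeta\|^2+2ne^{-\omega}x_1(0)^2.
$$
Assumption 5.2 thus holds for $\omega\ge16n$.

Fix a controller. Start a round at a sample, renumbered $0$, in the resting mode, with no switch in $(-\rho,0]$. Put $m=\|x(0)\|+|u_0|$. At time $\theta$, switch to a copy of (14) whose unstable coordinate is a coordinate of $x(0)$ of largest modulus. Choose the sign so that the held input pushes this coordinate outward. After renaming, the mode is (14), and
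$$
|x_1(1)|\ge\frac{e^{\omega(1-\theta)}}{2\sqrt n}\,m. \tag{15}
$$

Suppose that, with no further switch, $\|x\|\le2\|x(0)\|$ at both $t_*$ and $n+1$. On $[n,n+1]$ we have $x_1(t)+u_n=e^{-\omega(n+1-t)}(x_1(n+1)+u_n)$. Subtracting this identity at the two times gives $|x_1(n+1)+u_n|\le8m$ for large $\omega$. Hence $|u_n|\le10m$.

Next, $|\zeta_i(1)|\le m$ and
$$
\zeta_i(n+1)=e^{-in}\zeta_i(1)+e^{-\omega/2}\,\frac{1-e^{-i}}{i}\sum_{k=1}^ne^{-i(n-k)}u_k.
$$
The matrix $(e^{-i(n-k)})_{1\le i,k\le n-1}$ is an invertible matrix of Vandermonde type and does not depend on $\omega$. It follows that $|u_k|\le C_ne^{\omega/2}m$ for $1\le k\le n$, where $C_n\ge10$ depends only on $n$.

Finally, $x_1(k)=e^{-\omega}x_1(k+1)-(1-e^{-\omega})u_k$ is a convex combination of $x_1(k+1)$ and $-u_k$ for $1\le k\le n$. Thus $|x_1(1)|\le C_ne^{\omega/2}m$. Since $\theta<1/2$, this contradicts (15) once $\omega$ exceeds a constant depending only on $n$, $\rho$ and $\theta$.

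So $\|x\|>2\|x(0)\|$ at $t_*$ or at $n+1$. Return to the resting mode at that time, and start the next round at the first sample that is at least $\rho$ later. The signal belongs to $\Sigma(\rho)$, and each round multiplies $\|x\|$ by at least $3/2$. ∎
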